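# How Useful Is a Causal Graph When Target Samples Are Fewer Than Mechanisms?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kostin et al. (2026) use causal knowledge for supervised domain adaptation by aggregating a collection $\mathcal I$ of possibly invariant predictors. Their target sample complexity grows with the dimension and with the logarithm of the number of candidates. They ask whether large margins can reduce the second dependence.

We determine how far both can be reduced in linear Gaussian causal models with a known graph and arbitrary, unknown shifts of the covariates' mechanisms. Suppose that the label has $k$ children, none an ancestor of another, and $s$ spouses, so that $\log_2|\mathcal I|=k$. Up to logarithmic factors,
$$1+\frac{k}{\Lambda^2}+\min\Big\{s,\ (k/\Lambda)^{2/3}\Big\}$$
target samples are necessary and sufficient to come within a factor $\Lambda\ge2$ of the risk of the stable blanket. The upper bound is attained in polynomial time. The lower bound holds for all learners, including those with nonlinear outputs. In comparison, convex aggregation of the candidates needs about $k/\Lambda$ samples, and a learner who knows only that some candidate is invariant needs about $k/\log\Lambda$.

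## 1 Introduction

A causal graph tells us which predictors survive a given distribution shift. If we also know which mechanisms have shifted, we can discard the shifted children of the label $Y$, together with their descendants, and regress on the rest. This gives the *stable blanket* predictor [2], whose risk is the same in the source and the target.

Usually the shifted mechanisms are unknown. Kostin et al. [1] therefore list the stable blankets of all possible shifts in a collection $\mathcal I$, and aggregate the corresponding source predictors on $n$ labeled target samples. Their procedure resolves a risk margin $\Delta$ once $n$ is of order $\log M/\Delta$, where $M\le|\mathcal I|$ counts the candidates that pass a first screening. It also requires $n\gtrsim d\log d$ in dimension $d$. Their lower bounds involve two candidates. They leave open whether the factor $\log M$ is needed, particularly at large margins.

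This question matters when $Y$ has many effects, such as a disease with $k$ weakly informative biomarkers. Then $\log_2|\mathcal I|$ can equal $k$, and we may well have $n\ll k$. Such a sample can be too small to decide whether any single biomarker has shifted.

We study a scale-free version of the question in Gaussian models: *how many target samples does it take to reach $\Lambda$ times the risk of the stable blanket?* Let $s$ be the number of spouses of $Y$, and suppose first that no child of $Y$ is an ancestor of another. Ignoring logarithmic factors, we show the following.

- **Far fewer than $\log|\mathcal I|$ samples suffice.** A polynomial-time procedure has competitive ratio $1+\sqrt{k/n}+k/n^{3/2}$, whatever the dimension and the size of the shifts. The last term disappears once $n\ge16s$ (Theorem 3.1).
- **No learner does better.** Both terms are necessary, and so is the transition at $n\asymp s$ (Theorem 3.3). The term $k/n^{3/2}$ arises because shifted children can acquire weak correlations through their shared parents. It persists although these parents are observed.
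- **The collection does not capture the value of the graph.** For the same source and the same collection, aggregation needs $k/\Lambda$ samples, and the promise of invariance alone needs $k/\log\Lambda$ (Proposition 4.1).

For arbitrary graphs we prove an upper bound of $k/\Lambda^{3/2}+(k/\Lambda)^{2/3}$ samples, which is tight for $\Lambda\ge k^{2/5}$ (Theorem 3.2).

### 1.1 Related work

**Causality-based domain adaptation.** Invariant feature sets were developed in [3, 4] and stable blankets in [2]; see [5] for recent population-level results. The closest work is [1]. It treats bounded variables and additive margins, whereas we treat Gaussian variables and a multiplicative tolerance. Ha and Chen [6] obtain minimax rates for low-dimensional interventions when unlabeled target data are available. Their label complexity scales with the dimension of the intervention. Here every covariate may shift, there are no unlabeled data, and $n$ can be much smaller than the number of shifted mechanisms.

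**Aggregation and unreliable sources.** The optimal rate for aggregating an arbitrary dictionary of size $M$ is $\log M/n$ [7]. We go below this scale by using structure that the dictionary omits. Our reduction also resembles crowdsourcing with colluding workers and a few verified answers [8], where the goal is to identify highly rated items.

**Techniques.** The scale $\sqrt{k/n}$ is familiar from high-dimensional classification [9]. Iterative removal of suspicious data comes from robust statistics [10]. Regression on the span of a subsample is a form of Nyström's method [11], and our analysis of it adapts the randomized range finder argument [12]. Moment matching by polynomial duality goes back to [13]. It is used to hide mass near zero in [14], and a related construction hides covariance perturbations in [15]. The bound for invariance alone is the standard channel capacity argument from support recovery [16]. To our knowledge, the resulting minimax law is new, including the upper and lower bounds with exponent $2/3$.

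## 2 Setting

Throughout, $c,C>0$ are universal constants whose values may change. The notation $\tilde\Theta$ hides powers of $\log(2k)$.

### 2.1 Causal model and candidate collection

Let $G$ be a directed acyclic graph on $(X_1,\dots,X_d,Y)$. In a *linear Gaussian model* on $G$, each variable is a linear function of its parents plus independent centered Gaussian noise of positive variance.

The source $P$ and the target $Q$ are two such models with the same mechanism for $Y$. The *shift set* $S\subseteq[d]$ contains the covariates whose weights or noise variance differ between them. Neither $S$ nor the size of these changes is restricted. The learner knows $G$ and $P$; a known source is also assumed in the corollaries and lower bounds of [1].

The children of $Y$ are $X_1,\dots,X_k$, with $k\ge1$. A *spouse* is a covariate that is a parent of a child, and $s$ is the number of spouses. Write
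$$R_Q(h)=\mathbb E_Q(h(X)-Y)^2,\qquad h_I=\mathbb E_P[Y\mid X_I].$$
A set $I$ is *invariant* if $P(Y\mid X_I)=Q(Y\mid X_I)$.

Following [1], the stable blanket $I_S$ consists of all covariates except the shifted children and their descendants. Our benchmark and the candidate collection are
$$R^\star=R_Q(h_{I_S}),\qquad \mathcal I_G=\{I_S:S\subseteq[d]\}.$$
We call $G$ *parallel* if no child of $Y$ is an ancestor of another. These are exactly the graphs for which $|\mathcal I_G|$ takes its largest possible value, $2^k$.

### 2.2 Target sample complexity

A learner maps $n$ independent labeled samples from $Q$ to a measurable predictor $\hat h$, possibly at random. It is *$\Lambda$-competitive* if, for every target,
$$\Pr\big(R_Q(\hat h)\le\Lambda R^\star\big)\ge3/4 .$$
Let $n_{\rm graph}(k,s,\Lambda)$ be the least $n\ge1$ such that a $\Lambda$-competitive learner exists for every source on every parallel graph with $k$ children and $s$ spouses. We always take $\Lambda\ge2$.

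### 2.3 Mechanism residuals

Give $Y$ the index $0$. For $j=0,\dots,k$, let $r_j$ be the residual of the *source* equation of node $j$, divided by its source noise standard deviation. Then
$$r_j=a_jY-z_j(X),$$
where the numbers $a_j$ and the linear functions $z_j$ are known, and $a_0\ne0$. Under $Q$ we have $r\sim N(0,\Gamma)$ for an unknown positive definite $\Gamma$. Whenever $a^\top w=1$,
$$R_Q(w^\top z)=w^\top\Gamma w=:\|w\|_\Gamma^2. \tag{1}$$

For an index set $K$, let $\Gamma_K$ be the principal submatrix, and let $a_K$ be $a$ with the entries outside $K$ set to zero. For $K\ni0$ put $w^K=a_K/\|a_K\|^2$. Finally, let $H=\{0\}\cup([k]\cap I_S)$.

**Lemma 2.1 (Structure of the residuals).** *For every graph, $\Gamma_H=\mathrm{Id}$, $h_{I_S}=(w^H)^\top z$ and $R^\star=\|a_H\|^{-2}$. If $G$ is parallel, then also:*

1. *$\Gamma_{jl}=0$ for all $j\in H\setminus\{0\}$ and $l\ne j$.*
2. *$\Gamma$ is a sum of two positive semidefinite matrices, one diagonal and one of rank at most $s+2$.*

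The proof is in Appendix A.1.

## 3 Main results

### 3.1 Adaptive procedure

By (1), we want to minimize an unknown quadratic form on a known hyperplane. Set
$$J=\lceil\log_2\log_2(4k)\rceil,\qquad B=\lceil4\log(40kJ)\rceil,\qquad L=BJ .$$
Thus $L$ is of order $\log k\,\log\log k$ for large $k$.

**Algorithm 1.** The input is a target sample of size $n\ge12L$ and a threshold $\theta\ge1$. Split the sample into four folds of size $p=\lfloor n/4\rfloor$. Put
$$m=\Big\lfloor \frac p{2L}\Big\rfloor,\qquad \bar F=\max\Big\{\sqrt{6k\theta},\ \frac{768k}{m}\Big\},\qquad F_t=\bar F\,(4k)^{2^{-t}} .$$

**Step 1. Remove large residuals.** Let $T_0$ contain those $j\in[k]$ for which the average of $r_j^2$ on fold 1 is at most $2$.

**Step 2. Remove correlated residuals.** For $t=0,\dots,J-1$, take $B$ fresh pairs of batches of size $m$ from fold 2. Each pair gives two empirical second moment matrices $\hat\Gamma,\hat\Gamma'$. Let $\hat\psi_j$ be the median over the pairs of $\sum_{l\in T_t}\hat\Gamma_{jl}\hat\Gamma'_{jl}$, and set
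$$T_{t+1}=\{j\in T_t:\ \hat\psi_j\le\tfrac32\theta+96F_t/m\}.$$

**Step 3. Regress on the span of a sample.** Restrict all vectors to $T=\{0\}\cup T_J$. Let $\Pi$ be the orthogonal projection onto $a_T^\perp$. Let $\mathcal V$ be the span of the vectors $\Pi r$ over $q=\lfloor(p-1)/2\rfloor$ samples from fold 3. Choose $\hat w\in w^T+\mathcal V$ to minimize the average of $(w^\top r)^2$ on fold 4, where $w^T=a_T/\|a_T\|^2$. Return $\hat h=\hat w^\top z$.

Step 3 loses a factor of order $1+\|\Gamma_T\|_F/\sqrt n$. Step 2 reduces this Frobenius norm to about $\sqrt{k\theta}+k/n$. It can do so because it estimates squared row norms of $\Gamma$, which reveal correlations too small to detect individually.

### 3.2 Adaptation guarantees

**Theorem 3.1 (Parallel graphs).** *Let $G$ be parallel and $n\ge12L$. For every source and target, Algorithm 1 with $\theta=1$ satisfies, with probability at least $9/10$,*
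$$R_Q(\hat h)\le C\Big(1+\sqrt{\frac kn}+\frac{kL}{n^{3/2}}\Big)R^\star .$$
*If $n\ge16s$, the last term can be omitted.*

We prove Theorem 3.1 in Appendix A.2. The bound involves no condition number and no bound on the shift. The procedure runs in polynomial time and never enumerates the $2^k$ candidates.

In a general graph, a shifted child can depend on an unshifted one. Step 2 may then remove useful children. A larger threshold limits their number.

**Theorem 3.2 (Arbitrary graphs).** *For every graph in which $Y$ has $k$ children, and every source, a $\Lambda$-competitive learner exists if*
$$n\ge C\Big(L+\frac{k\log(2k)}{\Lambda^{3/2}}+\Big(\frac{kL}{\Lambda}\Big)^{2/3}\Big).$$

The proof is in Appendix A.3. That learner also searches over small subsets, and we do not claim that it runs in polynomial time.

### 3.3 Lower bounds

Let $G_{k,s}$ have roots $Y,W_1,\dots,W_s$, each of which is a parent of each of $X_1,\dots,X_k$. This graph is parallel. Take $Y$, the $W_i$ and the noises $U_j$ to be independent standard Gaussians, and consider
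$$P_\beta:\ X_j=\beta Y+U_j,\qquad\qquad Q:\ X_j=g_j^\top(Y,W)+U_j . \tag{2}$$
Child $j$ is unshifted exactly when $g_j=\beta e_0$, where $e_0$ is the coordinate vector of $Y$. The zero source weights on $W$ are inessential, since adding a known linear function of $W$ to each child leaves the problem unchanged.

**Theorem 3.3 (Information-theoretic lower bound).** *There is a universal constant $C_0$ such that, for the source $P_\beta$ on $G_{k,s}$ with $\beta^2=C_0\Lambda/k$, no learner is $\Lambda$-competitive if*
$$\text{(a)}\quad 1\le n\le c\,\frac{k}{\Lambda^2}\qquad\text{or}\qquad\text{(b)}\quad 1\le n\le c\min\Big\{s,\ \frac{(k/\Lambda)^{2/3}}{\log^2(2k)}\Big\}.$$

We prove Theorem 3.3 in Appendix A.4 by showing that even the sign of a new label cannot be predicted well.

For (b), we first draw the weights $g_j$ from a Gaussian scale mixture with a random covariance. The children then reveal only a noisy Gram matrix of the samples, which hides the sign. This prior has no unshifted children. We next use moment matching to insert an atom of mass $1/8$ at $\beta e_0$, while changing the law of the data negligibly. The stable blanket becomes accurate, but the learner cannot notice the change.

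**Corollary 3.4 (Minimax sample complexity).** *For all $k\ge1$, $s\ge0$ and $\Lambda\ge2$,*
$$n_{\rm graph}(k,s,\Lambda)=\tilde\Theta\Big(1+\frac{k}{\Lambda^2}+\min\big\{s,(k/\Lambda)^{2/3}\big\}\Big).$$
*The term $k/\Lambda^2$ carries no logarithmic factor in either bound.*

With many spouses, the dominant term changes at $\Lambda=k^{1/4}$, that is, at $n=\sqrt k$.

## 4 Benefits of the graph beyond the collection

### 4.1 Comparison with aggregation and with invariance alone

We compare $n_{\rm graph}$ with two variants.

- In $n_{\rm agg}$, the targets are the same, but the output must lie in the convex hull of $\{h_I:I\in\mathcal I_G\}$. This covers selection, exponential weights and the aggregation step of [1].
- In $n_{\rm inv}$, the output is unrestricted, but $Q$ is any nondegenerate centered Gaussian law for which some member of $\mathcal I_G$ is invariant. The benchmark is the best invariant member. This models a learner who keeps the collection and forgets the graph.

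**Proposition 4.1.** *For all $k\ge1$, $s\ge0$ and $\Lambda\ge2$,*
$$n_{\rm agg}=\tilde\Theta(1+k/\Lambda),\qquad n_{\rm inv}=\Theta(1+k/\log\Lambda).$$
*Both lower bounds hold for the graph and source of Theorem 3.3.*

The proof is in Appendix A.5. For $L\lesssim n\ll k$, the optimal competitive ratio is therefore $e^{\Theta(k/n)}$ under invariance alone, and polynomial in $k$ when the graph is known.

### 4.2 A toy example

In model (2), the causal predictor is $0$ and has risk $1$. If a constant fraction of the children are unshifted, the stable blanket has risk of order $1/\Lambda$. Being $\Lambda$-competitive thus amounts to reaching a small constant risk. Up to logarithmic factors, the required sample sizes are:

| Learner | $\Lambda=k^{1/4}$ | $\Lambda=k^{1/2}$ |
|---|---|---|
| Knows only that some candidate is invariant | $k$ | $k$ |
| Knows the graph, aggregates the candidates | $k^{3/4}$ | $k^{1/2}$ |
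| Knows the graph, $s=k$ | $k^{1/2}$ | $k^{1/3}$ |
| Knows the graph, $s=0$ | $k^{1/2}$ | $1$ |

Within each column, all four learners have the same $2^k$ candidate predictors.

## 5 Outlook

At large tolerances, the size of the candidate collection does not determine the cost of adaptation. For the graphs with the largest collections, we have determined that cost up to logarithmic factors.

For graphs with directed paths between children, our bounds match when $\Lambda\ge k^{2/5}$. For smaller $\Lambda$, the gap between the terms $k/\Lambda^2$ and $k/\Lambda^{3/2}$ remains open. Our results also assume Gaussian noise, a known source and no unlabeled target data. Relaxing these assumptions may change the rates.

## Appendix A. Deferred proofs

We use the following standard facts.

- **(F1)** The quantity $(xe^{1-x})^{n/2}$ bounds $\Pr(\chi_n^2\le nx)$ for $0<x<1$, and $\Pr(\chi_n^2\ge nx)$ for $x>1$.
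- **(F2)** For centered, nondegenerate, jointly Gaussian data, least squares with $q$ covariates and $p>q+1$ samples has expected risk $1+q/(p-q-1)$ times the optimal risk.
- **(F3)** If $M\ge16M'$, all singular values of an $M\times M'$ standard Gaussian matrix lie in $[\frac12\sqrt M,\frac32\sqrt M]$ with probability at least $1-2e^{-M/32}$ [17].
- **(F4)** A polynomial $f$ of degree at most $\ell$ satisfies $\sup_{[0,1]}|f'|\le2\ell^2\sup_{[0,1]}|f|$ (A. A. Markov).

### A.1 Proof of Lemma 2.1

For $j\in H$, the residual $r_j$ is the standardized noise of node $j$ under $Q$. Hence $\Gamma_H=\mathrm{Id}$.

The set $I_S\cup\{Y\}$ is closed under taking parents, so its density is the product of its mechanisms. The factors involving $Y$ are those indexed by $H$. Under both $P$ and $Q$, the conditional density of $Y$ given $X_{I_S}$ is therefore proportional to
$$\exp\Big(-\tfrac12\sum_{j\in H}(a_jy-z_j)^2\Big).$$
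Its mean is $(w^H)^\top z$ and its variance is $\|a_H\|^{-2}$.

Now let $G$ be parallel. For a child $j$ and $l\ne j$, the residual $r_l$ involves only nondescendants of $X_j$. It is thus independent of the noise of $X_j$, which proves claim 1.

For each child $j$, the residual $r_j$ is a multiple of its target noise plus a linear function of $Y$ and the spouses. The children's noises are independent of each other and of the $(s+2)$-dimensional vector formed by $r_0$, $Y$ and the spouses. This proves claim 2. ∎

### A.2 Proof of Theorem 3.1

The three lemmas in this subsection hold for every graph.

**Lemma A.1 (Screening).** *With probability at least $19/20$:*

1. *$H\setminus\{0\}\subseteq T_0$, and $\Gamma_{jj}\le4$ for all $j\in T_0$.*
2. *Every $j\in T_0$ with $\sum_{l\in T_0}\Gamma_{jl}^2\le\theta$ belongs to $T$.*
3. *$\|\Gamma_T\|_F\le C(\sqrt{k\theta}+kL/n)$.*

*Proof.* We have $p\ge3L\ge12\log(40k)$. By (F1) with $x=2$ and $x=1/2$, claim 1 fails with probability at most $ke^{-p/11}\le1/40$. Assume that it holds.

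Condition on the data used before round $t$. Write $\Sigma=\Gamma_{T_t}$ and $F=\|\Sigma\|_F$. For $j\in T_t$, let $\gamma=\Sigma e_j$ and $\psi_j=\|\gamma\|^2$.

The vector $(\hat\Gamma_{jl})_{l\in T_t}$ has mean $\gamma$. By the Gaussian fourth moment formula, its covariance is
$$\Xi=(\Gamma_{jj}\Sigma+\gamma\gamma^\top)/m\preceq8\Sigma/m,$$
where we used $\gamma\gamma^\top\preceq\Gamma_{jj}\Sigma$. The inner product of two independent copies has mean $\psi_j$ and variance
$$2\gamma^\top\Xi\gamma+\operatorname{tr}\Xi^2\le16F\psi_j/m+64F^2/m^2 .$$
Three standard deviations are at most $12\sqrt{F\psi_j/m}+24F/m\le\psi_j/2+96F/m$. By Chebyshev's inequality, each pair of batches errs by more than this with probability at most $1/9$. By Hoeffding's inequality, the median satisfies
$$|\hat\psi_j-\psi_j|\le\psi_j/2+96F/m \tag{3}$$
except with probability $e^{-B/4}$. So (3) holds for all $j$ in all rounds, except with probability $kJe^{-B/4}\le1/40$.

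On this event we show by induction that $\|\Gamma_{T_t}\|_F\le F_t$. For $t=0$ the norm is at most $4k\le F_0$. If the bound holds at $t$, then (3) gives $\psi_j\le3\theta+384F_t/m$ for every retained $j$. Hence
$$\|\Gamma_{T_{t+1}}\|_F^2\le3k\theta+384kF_t/m\le\tfrac12\bar F^2+\tfrac12\bar FF_t\le\bar FF_t=F_{t+1}^2 .$$

By (3), every $j$ with $\psi_j\le\theta$ is retained. The scores $\psi_j$ can only decrease as $T_t$ shrinks, so claim 2 follows. Finally, $F_J\le2\bar F$ and $m\ge p/(4L)$. Adding index $0$ increases the squared Frobenius norm by at most $1+8k$. This gives claim 3. ∎

**Lemma A.2 (Span of a sample).** *Let $\Sigma\succeq0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\mathcal V$ be the span of $q$ independent $N(0,\Sigma)$ vectors. For every vector $u$ and every integer $0\le b\le q-3$,*
$$\mathbb E\min_{v\in\mathcal V}\|u-v\|_\Sigma^2\le\kappa_b(\Sigma)\|u\|^2,\qquad\text{where}\quad \kappa_b(\Sigma)^2=\frac{\sum_{l>b}\lambda_l^2}{q-b-2}.$$

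*Proof.* Take $\Sigma$ diagonal, and write the samples as the columns of $\Sigma^{1/2}Z$ with $Z$ standard Gaussian. Let $\Pi'$ project onto the column space of $\Sigma Z$. The minimum equals $\|(\mathrm{Id}-\Pi')\Sigma^{1/2}u\|^2$.

The law of $\Sigma Z$ is invariant under sign changes of its rows, so $A=\mathbb E(\mathrm{Id}-\Pi')$ is diagonal. It suffices to show that $\lambda_iA_{ii}\le\kappa_b$ whenever $\lambda_i>0$. Here $A_{ii}\le1$ is the expected squared distance from $e_i$ to the column space.

Let $Z_l$ denote the rows of $Z$. Let $\tilde Z$ be the projection of $Z_i$ onto the orthogonal complement of $\{Z_l:l\le b,\ l\ne i\}$, and set $x=\tilde Z/(\lambda_i\|\tilde Z\|^2)$. Then $\Sigma Zx-e_i$ vanishes at coordinate $i$ and at all coordinates $l\le b$.

The remaining rows are independent of $x$, and $\|\tilde Z\|^2$ is chi-squared with at least $q-b$ degrees of freedom. Therefore
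$$A_{ii}\le\mathbb E\|x\|^2\sum_{l>b}\lambda_l^2\le\kappa_b^2/\lambda_i^2 .$$
It follows that $\lambda_iA_{ii}\le\min\{\lambda_i,\kappa_b^2/\lambda_i\}\le\kappa_b$. ∎

**Lemma A.3 (Risk of Step 3).** *Condition on the first two folds. If $0\in K\subseteq H\cap T$ and $0\le b\le q-3$, then*
$$\mathbb E\,R_Q(\hat h)\le4\big(1+\kappa_b(\Gamma_T)\big)\|a_K\|^{-2}.$$

*Proof.* Put $w_0=a_T/\|a_T\|^2$, $u=w_0-w^K$ and $\Sigma=\Pi\Gamma_T\Pi$. The vector $w_0$ is the point of least norm on the hyperplane $a_T^\top w=1$. So $u\perp a_T$ and $\|u\|\le\|w^K\|$. Also $\|w^K\|_\Gamma^2=\|w^K\|^2=\|a_K\|^{-2}$, because $\Gamma_K=\mathrm{Id}$.

For $v\in\mathcal V\subseteq a_T^\perp$,
$$\|w_0-v\|_\Gamma^2\le2\|w^K\|_\Gamma^2+2\|u-v\|_\Sigma^2 .$$
The ordered eigenvalues of $\Sigma$ are at most those of $\Gamma_T$. By Lemma A.2, the expected optimal risk on $w_0+\mathcal V$ is at most $2(1+\kappa_b(\Gamma_T))\|a_K\|^{-2}$. By (F2), least squares on fold 4 loses a further factor of at most $2$. ∎

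*Proof of Theorem 3.1.* Work on the event of Lemma A.1. By Lemma 2.1, every $j\in H\setminus\{0\}$ has $\sum_l\Gamma_{jl}^2=1$, so $H\subseteq T$. Apply Lemma A.3 with $K=H$ and $b=0$, for which
$$\kappa_0(\Gamma_T)=\frac{\|\Gamma_T\|_F}{\sqrt{q-2}}\le C\Big(\sqrt{\frac kn}+\frac{kL}{n^{3/2}}\Big).$$

If $n\ge16s$, take $b=s+2$ instead. Since $n\ge12L\ge180$, we have $q-b-2\ge n/32$. By Lemma 2.1 and Weyl's inequality, all eigenvalues of $\Gamma_T$ after the first $s+2$ are at most $4$. Hence $\kappa_b(\Gamma_T)\le C\sqrt{k/n}$.

In both cases, Markov's inequality at level $1/20$ completes the proof. ∎

### A.3 Proof of Theorem 3.2 and of the upper bound in Corollary 3.4

**Lemma A.4 (Selection).** *Let $Q$ be a nondegenerate centered Gaussian law and $\Lambda\ge2$. Empirical risk minimization over $M$ fixed linear predictors is within a factor $\Lambda$ of the best of them, with probability at least $1-M\Lambda^{-cn}$.*

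*Proof.* For each predictor, the ratio of empirical to true risk has law $\chi_n^2/n$. The conclusion holds if this ratio is at most $\sqrt\Lambda$ for the best predictor and at least $1/\sqrt\Lambda$ for all others. Apply (F1), using $x-1-\log x\ge c|\log x|$ for $|\log x|\ge\frac12\log2$. ∎

**Bounded $\Lambda$.** Run least squares on the whole hyperplane $a^\top w=1$ with $n\ge5k+1$. By (F2), the expected excess risk over the optimum on this hyperplane is at most $R^\star/4$. By Markov's inequality, this learner is $2$-competitive on every graph.

We may therefore assume that $\Lambda$ exceeds a large constant. The upper bound in Corollary 3.4 now follows from Theorem 3.1, which gives
$$n_{\rm graph}\le C\big(L+k/\Lambda^2+\min\{s,(kL/\Lambda)^{2/3}\}\big).$$

**Arbitrary graphs.** Put $\theta=\sqrt\Lambda$ and $b=\lceil16k/\Lambda^{3/2}\rceil$. Run Algorithm 1 on half of the sample. Form a dictionary from its output and all predictors $(w^K)^\top z$ with $0\in K$ and $|K\setminus\{0\}|\le b$. Select from this dictionary on the other half.

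The dictionary has at most $(k+1)^b+1$ members. By Lemma A.4 and the assumed sample size, selection loses at most a factor $2$, with probability at least $19/20$. It remains to find a member of risk at most $\Lambda R^\star/2$.

On the event of Lemma A.1, let
$$H_1=\Big\{j\in H\setminus\{0\}:\ \sum_{l\in T_0}\Gamma_{jl}^2>\theta\Big\},\qquad H_2=H\setminus H_1\subseteq T.$$
The variables $(r_j)_{j\in H}$ are orthonormal. Bessel's inequality gives $\sum_{j\in H}\Gamma_{jl}^2\le\Gamma_{ll}\le4$ for each $l\in T_0$. Thus $|H_1|\le4k/\theta$.

*Case 1: $\|a_{H_2}\|^2\ge\|a_H\|^2/2$.* Apply Lemma A.3 with $K=H_2$ and $\kappa_0$. With conditional probability at least $19/20$, the output of Algorithm 1 has risk at most
$$C\big(1+\sqrt{k\theta/n}+kL/n^{3/2}\big)R^\star\le\Lambda R^\star/2 .$$

*Case 2: $\|a_{H_1}\|^2>\|a_H\|^2/2$.* Let $K$ consist of $0$ and the $\min\{b,|H_1|\}$ elements of $H_1$ with largest $|a_j|$. Then
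$$\|a_K\|^2\ge\min\{1,b\theta/(4k)\}\,\|a_{H_1}\|^2\ge2\|a_H\|^2/\Lambda .$$
Since $K\subseteq H$, the predictor $(w^K)^\top z$ has risk $\|a_K\|^{-2}\le\Lambda R^\star/2$.

The total failure probability is at most $3/20$. ∎

### A.4 Proof of Theorem 3.3

Let $c_\star=1/40000$ and $C_0=16/c_\star$. If at least $k/16$ children in (2) are unshifted, then
$$\Lambda R^\star\le\frac{\Lambda}{1+\beta^2k/16}<c_\star. \tag{4}$$
For small enough $c$, each of (a) and (b) forces $k$ to exceed any prescribed constant.

#### A.4.1 Reduction to the sign of a new label

Put a prior on $(g_1,\dots,g_k)$ and draw $N=n+1\le2n$ samples, the last of which is a test point. Collect them in $y\in\mathbb R^N$, $\mathbf W\in\mathbb R^{N\times s}$ and $\mathbf X\in\mathbb R^{N\times k}$. Let $M_{y,\mathbf W}$ be the conditional law of $\mathbf X$, averaged over the prior. Let $y'$ be $y$ with its last sign reversed.

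**Lemma A.5.** *Suppose that at least $k/16$ children are unshifted with prior probability at least $0.9$, and that $\mathbb E\,\mathrm{TV}(M_{y,\mathbf W},M_{y',\mathbf W})\le0.1$. Then no learner is $\Lambda$-competitive.*

*Proof.* The prediction $\hat Y$ at the test point is a possibly randomized function of $(\mathbf X,\mathbf W,y_1,\dots,y_n)$. The two-point testing bound gives $\Pr(\hat Yy_N\le0)\ge0.45$. Since $\Pr(|y_N|<1/20)\le0.04$,
$$0.41\le\Pr\big(|\hat Y-y_N|\ge1/20\big)\le\Pr\big(R_Q(\hat h)>c_\star\big)+400c_\star .$$
The second step is Markov's inequality, applied conditionally on $Q$ and $\hat h$. By (4), the learner fails with prior-averaged probability at least $0.4-0.1>1/4$. ∎

Below we use the event $\mathcal E_0=\{\|y\|^2\le100N,\ y_N^2\le100\}$, which has probability at least $0.98$.

#### A.4.2 Proof of (a)

Let $g_j=\pm\beta e_0$ with independent uniform signs. The first condition of Lemma A.5 holds for large $k$.

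Put $t=\beta^2\|y\|^2$. On $\mathcal E_0$, condition (a) gives $t\le1$. Given $y$, the columns of $\mathbf X$ are independent. Their density relative to $N(0,\mathrm{Id})$ is
$$f_y(x)=e^{-t/2}\cosh(\beta x^\top y)\ge e^{-t/2}.$$
In $L^2(N(0,\mathrm{Id}))$ we have $\langle f_y,f_{y'}\rangle=\cosh(\beta^2y^\top y')$. Hence, on $\mathcal E_0$,
$$\chi^2(f_y\|f_{y'})\le2e^{t/2}\big[\cosh t-\cosh(t-2\beta^2y_N^2)\big]\le4e^{t/2}\beta^2y_N^2\sinh t\le C\beta^4N .$$
The Kullback–Leibler divergence over all $k$ columns is at most $CC_0^2\Lambda^2N/k$. For small $c$, Pinsker's inequality gives the second condition of Lemma A.5. ∎

#### A.4.3 Proof of (b)

We write $\|\cdot\|_1$ for the total variation norm of a signed measure, so that $\mathrm{TV}=\frac12\|\cdot\|_1$. The next lemma approximates a standard Gaussian by a signed mixture of wider Gaussians.

**Lemma A.6 (Extrapolation in the variance).** *For each integer $\ell\ge1$, there is a signed measure $\omega$ on $[1/(4\ell^2),1]$ with total mass $1$ and $\|\omega\|_1\le2$ that has the following property. In every dimension, for every $A\succeq0$ with $\|A\|_F\le1/3$,*
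$$\Big\|N(0,\mathrm{Id})-\int N(0,\mathrm{Id}+\tau A)\,d\omega(\tau)\Big\|_1\le2^{1-\ell}.$$

*Proof.* Let $\eta=1/(4\ell^2)$. By (F4), every polynomial $f$ of degree at most $\ell$ satisfies
$$\sup_{[0,1]}|f|\le\sup_{[\eta,1]}|f|+\tfrac12\sup_{[0,1]}|f|.$$
So $|f(0)|\le2\sup_{[\eta,1]}|f|$. The Hahn–Banach and Riesz theorems give a signed measure $\omega$ on $[\eta,1]$ with $\|\omega\|_1\le2$ and $\int f\,d\omega=f(0)$ for all such $f$.

Let $f_\tau$ be the density of $N(0,\mathrm{Id}+\tau A)$ relative to $N(0,\mathrm{Id})$. A Gaussian integral gives
$$\langle f_\tau,f_{\tau'}\rangle=\det(\mathrm{Id}-\tau\tau'A^2)^{-1/2}=\sum_{i\ge0}\alpha_i(\tau\tau')^i,$$
with $\alpha_0=1$ and $\alpha_i\ge0$. Moreover,
$$\sum_i4^i\alpha_i=\det(\mathrm{Id}-4A^2)^{-1/2}\le(1-4\|A\|_F^2)^{-1/2}\le2 .$$
The moments of $\omega$ of orders $1,\dots,\ell$ vanish, and all its moments are at most $2$ in absolute value. Therefore
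$$\Big\|1-\int f_\tau\,d\omega\Big\|_{L^2}^2=\sum_{i>\ell}\alpha_i\Big(\int\tau^i\,d\omega\Big)^2\le2\cdot4^{-\ell}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Parameters.** Fix a large integer constant $C_1\ge100$, and set
$$D=C_1N,\qquad \rho=16(D+1),\qquad \ell=\lceil\log_2(100k)\rceil,\qquad \varepsilon^2=\frac1{24D\sqrt N}.$$
If $c$ is small enough in terms of $C_0$ and $C_1$, condition (b) implies
$$D\le s,\qquad 128\,\ell^3\beta^2\le\varepsilon^2. \tag{5}$$
We use only the first $D$ spouses. The others get weight zero, and we drop them from $\mathbf W$. Thus $g_j\in\mathbb R^{D+1}$.

**A reference prior.** Draw a standard Gaussian matrix $O\in\mathbb R^{(D+1)\times\rho}$, and put $\Omega=OO^\top/\rho$. With $\omega$ from Lemma A.6, define
$$\gamma_\tau=N(0,\tau\varepsilon^2\Omega),\qquad \nu=\frac1{\|\omega\|_1}\int\gamma_\tau\,d|\omega|(\tau).$$
Under the reference prior, the $g_j$ are independent with law $\nu$, given $O$.

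**The prior with unshifted children.** Call $O$ *good* if $\frac14\mathrm{Id}\preceq\Omega\preceq\frac94\mathrm{Id}$. By (F3), this has probability at least $1-2e^{-\rho/32}$.

Fix a good $O$, and let $\gamma'_\tau=N(\beta e_0,\tau\varepsilon^2\Omega)$. Under $\gamma'_\tau$, the variable $\log(d\gamma'_\tau/d\gamma_\tau)$ has law $N(v/2,v)$. By (5),
$$v=\frac{\beta^2(\Omega^{-1})_{00}}{\tau\varepsilon^2}\le\frac{16\ell^2\beta^2}{\varepsilon^2}\le\frac1{8\ell}.$$
So this variable exceeds $1$ with probability at most $e^{-1/(8v)}\le e^{-\ell}$. Let $\tilde\gamma_\tau$ be $\gamma'_\tau$ conditioned on the variable being at most $1$. Then
$$\tilde\gamma_\tau\le4\gamma_\tau,\qquad \|\tilde\gamma_\tau-\gamma'_\tau\|_1\le2e^{-\ell}. \tag{6}$$

Define
$$\pi=\nu+\frac18\Big(\delta_{\beta e_0}-\int\tilde\gamma_\tau\,d\omega(\tau)\Big).$$
This measure has total mass $1$. By (6), $\int\tilde\gamma_\tau\,d|\omega|\le8\nu$. Hence $\pi\ge\frac18\delta_{\beta e_0}$, and $\pi$ is a probability measure. If $O$ is not good, put $\pi=\nu$.

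Our prior draws $O$ and then draws the $g_j$ independently from $\pi$. For good $O$, the number of unshifted children stochastically dominates $\mathrm{Bin}(k,1/8)$. The first condition of Lemma A.5 follows.

**The two priors give almost the same data.** Let $\mathcal E$ be the event that $\mathcal E_0$ holds and
$$\tfrac14D\,\mathrm{Id}\preceq\mathbf W\mathbf W^\top\preceq\tfrac94D\,\mathrm{Id}.$$
It is unchanged by $y\mapsto y'$. By (F3), it has probability at least $0.97$ for large $C_1$.

Fix $(y,\mathbf W)\in\mathcal E$. Put $\mathbf V=[y,\mathbf W]$ and $A=\varepsilon^2\mathbf V\Omega\mathbf V^\top$. For good $O$,
$$\|A\|_F\le\sqrt N\,\varepsilon^2\cdot\tfrac94\big(\tfrac94D+100N\big)\le8\varepsilon^2D\sqrt N=\tfrac13 .$$

Column $j$ of $\mathbf X$ is $\mathbf Vg_j$ plus standard Gaussian noise. The weight distributions $\gamma_\tau$, $\gamma'_\tau$ and $\delta_{\beta e_0}$ therefore give the respective column laws
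$$N(0,\mathrm{Id}+\tau A),\qquad N(\beta y,\mathrm{Id}+\tau A),\qquad N(\beta y,\mathrm{Id}).$$
Apply Lemma A.6, translated by $\beta y$, together with (6). The column laws under $\pi$ and $\nu$ differ in $\|\cdot\|_1$ by at most
$$\tfrac18\big(2^{1-\ell}+4e^{-\ell}\big)\le2^{-\ell}.$$
If $O$ is not good, they coincide.

Let $M^\nu$ denote the conditional law of $\mathbf X$ under the reference prior. Summing over the $k$ conditionally independent columns and averaging over $O$ gives
$$\mathrm{TV}(M_{y,\mathbf W},M^\nu_{y,\mathbf W})\le k2^{-\ell-1}\le1/200. \tag{7}$$
The same bound holds with $y'$ in place of $y$.

**The reference prior hides the sign.** Under the reference prior, the law of $\mathbf X$ given $(y,\mathbf W,O)$ depends only on $A=\varepsilon^2(\mathbf VO)(\mathbf VO)^\top/\rho$. Given $(y,\mathbf W)$, the $\rho$ columns of $\mathbf VO$ are independent with law $N(0,\Sigma_y)$, where
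$$\Sigma_y=yy^\top+\mathbf W\mathbf W^\top\succeq\tfrac14D\,\mathrm{Id}.$$
Put $\Delta=\Sigma_y-\Sigma_{y'}$. Then $\|\Delta\|_F^2\le8y_N^2\|y\|^2\le CN$ on $\mathcal E$. By data processing and the formula for the symmetrized divergence between Gaussians,
$$\mathrm{KL}(M^\nu_{y,\mathbf W}\|M^\nu_{y',\mathbf W})\le\frac\rho2\operatorname{tr}\big(\Sigma_{y'}^{-1}\Delta\Sigma_y^{-1}\Delta\big)\le\frac{8\rho}{D^2}\|\Delta\|_F^2\le\frac C{C_1},$$
where $C$ does not depend on $C_1$.

Choose $C_1$ so large that Pinsker's inequality bounds the corresponding total variation distance by $0.05$. Together with (7),
$$\mathbb E\,\mathrm{TV}(M_{y,\mathbf W},M_{y',\mathbf W})\le0.03+0.01+0.05<0.1 .$$
Lemma A.5 proves (b). Parts (a) and (b) together give the lower bound in Corollary 3.4. ∎

### A.5 Proof of Proposition 4.1

**Upper bounds.** Lemma A.4 with $M=2^k$ gives $n_{\rm inv}\le C(1+k/\log\Lambda)$.

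For $n_{\rm agg}$, let $b=\lceil2k/\Lambda\rceil$, and consider the at most $(k+1)^b$ members of $\mathcal I_G$ that contain at most $b$ children. One of them retains the $b$ unshifted children with largest $|a_j|$, or all unshifted children if there are fewer. By Lemma 2.1, its risk is at most $(k/b)R^\star\le\Lambda R^\star/2$. Lemma A.4 with factor $2$ gives $n_{\rm agg}\le C(1+k/\Lambda)\log(2k)$.

**Lower bound for aggregation.** Suppose that $1\le n\le ck/(\Lambda\log(2k))$. Use the prior $g_j=\xi_j\beta e_0$ with independent uniform signs $\xi_j$. Under $P_\beta$, the candidate with child set $K\subseteq[k]$ is
$$h_K=\frac{\beta}{1+\beta^2|K|}\sum_{j\in K}X_j .$$
Every convex aggregate thus has the form $\sum_jw_jX_j$ with $w_j\ge0$ and $\beta\sum_jw_j\le1$. Its risk is at least $(1-t)^2$, where $t=\beta\sum_jw_j\xi_j\in[-1,1]$.

Let $x_j,y\in\mathbb R^n$ be the training columns. The posterior mean of $\xi_j$ is $\tanh(\beta x_j^\top y)$. For small $c$, it follows that
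$$\mathbb E\,t\le\mathbb E\max_j|\beta x_j^\top y|\le\beta^2n+\beta\sqrt{2n\log(2k)}\le0.05 .$$
Markov's inequality for $1+t$ gives $\Pr(t>1/2)\le0.7$. So the risk is at least $1/4$ with probability at least $0.3$. Since $k$ is large, (4) holds with probability at least $0.99$. The learner is therefore not $\Lambda$-competitive.

**Lower bound for invariance alone.** As $n_{\rm inv}\ge1$, we may assume that $k$ is large. Put $k'=\lfloor k/2\rfloor$. The Varshamov–Gilbert bound [18, Lemma 2.9] provides at least $2^{k'/8}$ binary words of length $k'$ at pairwise distance at least $k'/8$. Form $k'$ disjoint pairs of children, and let each word choose one child from each pair. This gives a family $\mathcal C$ of sets of size $k'$ with pairwise symmetric differences of size at least $k'/4$.

Let $\sigma^2=(1+\beta^2k')^{-1}$. For $K\in\mathcal C$, define $Q_K$ as follows. All covariates are independent centered Gaussians, with a common variance chosen so that $\mathbb E\,h_K^2=16\Lambda\sigma^2$. This covariate law does not depend on $K$. The label is $Y=h_K(X)+\sigma U$, with $U$ an independent standard Gaussian.

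The set consisting of $K$ and all spouses belongs to $\mathcal I_G$ and is invariant. The benchmark risk is the Bayes risk $\sigma^2$. Distinct predictors $h_K$ have squared $L^2$ distance at least $4\Lambda\sigma^2$. Any predictor of risk at most $\Lambda\sigma^2$ therefore identifies $K$.

For uniform $K$, the sample has mutual information at most $\frac n2\log(1+16\Lambda)$ with $K$. Indeed, the covariates are independent of $K$, and each label has variance $(1+16\Lambda)\sigma^2$ and Gaussian noise of variance $\sigma^2$. Fano's inequality now requires
$$\tfrac n2\log(1+16\Lambda)+\log2\ge\tfrac34\log|\mathcal C| .$$
Hence $n\ge ck/\log\Lambda$. ∎
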